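\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Simpler Average-Case Analysis of\\ Dependency-Guided Named Entity Recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependency-guided model for named entity recognition is a semi-Markov conditional random field whose candidate spans are selected by a dependency tree. Jie, Muis, and Lu showed that a tree on $n$ words selects at most $\mathrm{e}n$ spans on average, so the model runs in linear average time. Both of their proofs rely on Cayley's formula, for trees or for forests. In this work, we prove the same theorem, with the same constant, by a single injection and without counting trees. A chain of $k$ arcs can be redirected towards the root in $k!$ ways, after which one marked word identifies it. Hence there are at most $n/k!$ such chains on average. The same construction also yields the exact average.
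\end{abstract}

\section{Introduction}

In named entity recognition (NER), a system must decide which spans of a sentence are names and assign each a label from a set $T$. Semi-Markov conditional random fields, or semi-CRFs \citep{sarawagi}, score whole spans, and a sentence of $n$ words has quadratically many of these. The \emph{dependency-guided model} (\textsc{dgm}) of \citet{jie} keeps a span only if its ends are joined by a left-to-right chain of dependency arcs. Some trees still admit every span. The main theorem of that paper states that the running time, averaged over all trees, is nevertheless $\mathcal{O}(n|T|^2)$.

Our starting point is that paths leading \emph{towards the root} are easy to count. A rooted tree has at most $n$ of them with $k$ arcs, since the first word determines the rest. A left-to-right chain need not lead towards the root. However, we lose nothing by reordering its words, because the original order can be restored by sorting. This raises a natural question: can the theorem be proved just by turning each chain towards the root?

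We show that it can. This paper makes two contributions:
\begin{itemize}
\item We give a short, self-contained proof of the theorem, including the bound $\mathrm{e}n$ on the average number of spans. It uses one injection and the series $\mathrm{e}=\sum_k 1/k!$.
\item As a supplement, we recover the exact average $n(1+1/n)^{n-1}$ by identifying the image of this injection. The theorem does not depend on this step.
\end{itemize}

\section{Related Work}

\citet{jie} proved their theorem in two ways. The first proof deletes the arcs of a chain and joins its words to a new node. This is a bijection onto the trees with $n+1$ nodes, and Cayley's formula for the number of labeled trees then gives the average. The second proof, in their supplementary material, starts from the corresponding formula for forests and evaluates a sequence of sums, which also track the limit on span length. We know of no other proof. Later work has used dependency trees in neural NER models \citep{jielu} and has pruned semi-CRFs with a learned filter \citep{zaratiana}.

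Two ideas in our proof come from earlier work. Cutting the arcs of a chain and restoring them by sorting is part of the first proof of \citet{jie}. Viewing a tree with a distinguished path as an ordered list of rooted trees is the basis of the proof of Cayley's formula by \citet{joyal}. The step we add is to put the piece containing the root last, so that the path can be found from a single word.

The exact formulas in our supplement are known. Under the bijection of \citet{jie}, the recurrence we obtain becomes that of \citet{clarke} for trees counted by the degree of one node. It is also equivalent to the distribution of distances in a random tree \citep{meir}; see \citet[Proposition 3.2]{addario} for a modern account. We use none of these results.

\section{Background}

We first recall the model of \citet{jie} and the setting of their theorem.

\subsection{Valid Spans}

We identify the words with their positions $1,\dots,n$, and write $\mathcal{T}(n)$ for the set of all undirected trees on these words. The edges of a tree are called \emph{arcs}.

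\begin{definition}
For $k\ge 0$, a \emph{$k$-chain} of $\tau\in\mathcal{T}(n)$ is a path $u_0,u_1,\dots,u_k$ in $\tau$ with $u_0<u_1<\dots<u_k$. A span $(u,v)$ is \emph{valid} if some chain starts at $u$ and ends at $v$.
\end{definition}

Single words are the $0$-chains. Let $\mathcal{S}(\tau)$ be the set of valid spans. Two words of a tree are joined by only one path, so $|\mathcal{S}(\tau)|$ is the number of chains of $\tau$.

\subsection{Inference}

\textsc{dgm} is the semi-CRF whose segments are the valid spans of length at most $L$. Its forward recursion is
\[
\alpha_v(y)=\sum_{\substack{u:\ (u,v)\in\mathcal{S}(\tau)\\ v-u<L}}\ \sum_{y'\in T}\alpha_{u-1}(y')\,\psi(y',y,u,v),
\]
where $\psi(y',y,u,v)$ is the weight of giving the span $(u,v)$ the label $y$ after a segment labeled $y'$. The backward and Viterbi recursions have the same form. As in the original analysis, each term has unit cost. The valid spans can be listed in $\mathcal{O}(|\mathcal{S}(\tau)|)$ time by following arcs rightwards from each word. For every $L$, the running time is therefore $\mathcal{O}(|\mathcal{S}(\tau)|\,|T|^2)$.

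Also as in the original analysis, the average is uniform over all dependency trees, projective or not. Validity ignores directions and each undirected tree has $n$ choices of root, so we may average over $\mathcal{T}(n)$ instead.

\section{Our Analysis}

\subsection{Time Complexity}

\begin{theorem}[\citealp{jie}]\label{thm:main}
The average of $|\mathcal{S}(\tau)|$ over $\tau\in\mathcal{T}(n)$ is at most $\mathrm{e}n$. Hence \textsc{dgm} takes $\mathcal{O}(n|T|^2)$ time on average, uniformly in $L$, including $L=n$.
\end{theorem}

\begin{proof}
Fix a word $r$, which we call the root, and fix $k\ge0$. Let $N_k$ be the number of pairs $(\tau,C)$ in which $\tau\in\mathcal{T}(n)$ and $C$ is a $k$-chain of $\tau$.

Take such a pair and delete the $k$ arcs of $C$. The tree falls into $k+1$ components, each containing one word of $C$. Let $z$ be the word of $C$ in the component of $r$. Now join the words of $C$ by a new path ending at $z$, in any of the $k!$ possible orders, and mark the first word $x$ of this path. This gives a tree $\tau'\in\mathcal{T}(n)$ with a marked word $x$.

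From $(\tau',x)$ we can recover $\tau$, $C$ and the chosen order. Indeed, the new path consists of the first $k$ steps from $x$ towards $r$ in $\tau'$, and rejoining its words in increasing order restores $C$ and $\tau$. There are $n\,|\mathcal{T}(n)|$ trees with a marked word, so
\begin{equation}\label{eq:key}
k!\,N_k\le n\,|\mathcal{T}(n)|.
\end{equation}
The average number of valid spans is therefore
\[
\sum_{k\ge0}\frac{N_k}{|\mathcal{T}(n)|}\le\sum_{k\ge0}\frac{n}{k!}=\mathrm{e}n.\qedhere
\]
\end{proof}

Figure~\ref{fig:example} shows the construction on five words.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.9cm,y=1cm,
  w/.style={circle,draw,inner sep=2pt,font=\small}]
\begin{scope}
\foreach \i in {1,...,5} {\node[w] (a\i) at (\i,0) {\i};}
\draw (a1) to[bend right=50] (a3);
\draw (a4) to[bend right=50] (a5);
\draw[very thick] (a2) to[bend left=55] (a3);
\draw[very thick] (a3) to[bend left=55] (a5);
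\node at (3,-1.1) {\small (a) the chain $2,3,5$};
\end{scope}
\begin{scope}[xshift=5.2cm]
\foreach \i in {1,3,4,5} {\node[w] (b\i) at (\i,0) {\i};}
\node[w,fill=black!20] (b2) at (2,0) {2};
\draw (b1) to[bend right=50] (b3);
\draw (b4) to[bend right=50] (b5);
\draw[very thick,->] (b2) to[bend left=70] (b5);
\draw[very thick,->] (b5) to[bend right=45] (b3);
\node at (3,-1.1) {\small (b) the order $2,5,3$};
\end{scope}
\begin{scope}[xshift=10.4cm]
\foreach \i in {1,...,4} {\node[w] (c\i) at (\i,0) {\i};}
\node[w,fill=black!20] (c5) at (5,0) {5};
\draw (c1) to[bend right=50] (c3);
\draw (c4) to[bend right=50] (c5);
\draw[very thick,->] (c5) to[bend right=75] (c2);
\draw[very thick,->] (c2) to[bend left=35] (c3);
\node at (3,-1.1) {\small (c) the order $5,2,3$};
\end{scope}
\end{tikzpicture}
\caption{A $2$-chain and the $2!$ marked trees it produces, with $r=1$ and $z=3$. In (b) and (c), taking two steps from the shaded word towards word 1 and sorting the words visited gives back (a).}
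\label{fig:example}
\end{figure}

\subsection{Exact Number of Valid Spans}

The theorem is now proved. Since \citet{jie} also computed the average exactly, we show that our construction gives this value too.

\begin{proposition}
The average of $|\mathcal{S}(\tau)|$ over $\tau\in\mathcal{T}(n)$ equals $n(1+1/n)^{n-1}$.
\end{proposition}

\begin{proof}
A marked tree $(\tau',x)$ arises in the construction exactly when $x$ is at distance at least $k$ from $r$. The condition is clearly necessary. If it holds, delete the first $k$ arcs from $x$ towards $r$ and rejoin their words in increasing order. This gives a pair $(\tau,C)$ that produces $(\tau',x)$, since the word reached after $k$ steps lies in the component of $r$.

Letting $r$ vary, we find $n\,k!\,N_k$ triples $(\tau',x,r)$ in which the distance from $x$ to $r$ is at least $k$. A triple with distance exactly $k$ is a tree with a directed path of $k$ arcs. Each of these arises once by rejoining the words of a $k$-chain in an arbitrary order, so there are $(k+1)!\,N_k$ of them. Separating distance $k$ from distance at least $k+1$ gives
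\[
n\,k!\,N_k=(k+1)!\,N_k+n\,(k+1)!\,N_{k+1},
\qquad\text{that is,}\qquad
N_{k+1}=\frac{n-1-k}{n(k+1)}\,N_k.
\]
Since $N_0=n\,|\mathcal{T}(n)|$, it follows that
\begin{equation}\label{eq:exact}
\frac{N_k}{|\mathcal{T}(n)|}=n\binom{n-1}{k}\frac{1}{n^{k}}.
\end{equation}
Summing over $k$ by the binomial theorem completes the proof.
\end{proof}

In particular, the constant $\mathrm{e}$ in Theorem~\ref{thm:main} cannot be lowered.

\section{Discussion}

The shorter of the two earlier proofs shows that the average number of valid spans equals $|\mathcal{T}(n+1)|/|\mathcal{T}(n)|$. This identity does not by itself give an upper bound, which comes from Cayley's formula. That formula has short proofs, such as those in \citet{joyal}, \citet{addario} and \citet{chapuy}, but each is a further argument that relates trees to functions or sequences. Written out in full, the earlier proof thus consists of a bijection followed by an enumeration of trees.

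The proof of Theorem~\ref{thm:main} has one construction, about as long as the earlier bijection alone, and only its injectivity has to be checked. It stays on the same $n$ words, so $|\mathcal{T}(n)|$ cancels in \eqref{eq:key} and its value is never needed. Cayley's formula is instead a by-product. Only the path $1,2,\dots,n$ has an $(n-1)$-chain, so $N_{n-1}=1$, and \eqref{eq:exact} gives $|\mathcal{T}(n)|=n^{n-2}$. The total number of valid spans over all trees is then $(n+1)^{n-1}$, as \citet{jie} found.

\section{Conclusion}

We gave a direct proof that dependency-guided NER takes $\mathcal{O}(n|T|^2)$ time on average. The proof accounts for each part of the bound $\mathrm{e}n$: the factor $n$ is the choice of a marked word, and the term $1/k!$ of $\mathrm{e}$ comes from the $k!$ ways to turn a $k$-chain towards the root. Reordering can create crossing arcs, so an average over projective trees alone, which the original theorem does not address either, would need a different argument.

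\end{document}
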